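\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{The sum of two generalized Rayleigh quotients can have cubically many local maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local maximizers of the sum of Rayleigh quotients}
\institute{}
\maketitle

\begin{abstract}
The problem of maximizing the sum of two generalized Rayleigh quotients (SRQ) in $n$ variables is often solved by searching a univariate function whose values are given by semidefinite programs. We ask how many peaks this function can have. We prove that the largest number of its strict local maximizers is $\Theta(n^3)$, although the data contain only $O(n^2)$ numbers and diagonal data give at most $4n$. The same order holds for (SRQ) itself. The lower bound comes from instances in which the optimal Lagrange multiplier follows a staircase, so that one oscillating pattern is traversed many times. All the local maximizers so obtained satisfy Zhang's necessary condition for global optimality. More generally, for every fixed $k\ge2$, the largest number of strict local maximizers of a sum of $k$ quotients is $\Theta(n^{2k-1})$.
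\keywords{fractional programming \and Rayleigh quotient \and local maximizer \and semidefinite programming}
\subclass{90C32 \and 90C26 \and 90C22 \and 15A22}
\end{abstract}

\section{Introduction}
Let $B,D,W,V$ be real symmetric matrices of order $n$, with $W$ and $V$ positive definite. The problem
\[
{\rm(SRQ)}\quad \max_{x\ne0}\ \frac{x^TBx}{x^TWx}+\frac{x^TDx}{x^TVx}
\]
arises in sparse Fisher discriminant analysis \cite{Z13} and in multi-source total least squares \cite{FV}. A Hermitian variant gives eigenvalue backward errors of Rosenbrock systems \cite{LPSB}. A linear change of variables and a normalization bring (SRQ) to the form studied by Zhang \cite{Z13,Z14}:
\[
{\rm(P)}\quad \max_{\|x\|=1}\ f(x)=\frac{x^TBx}{x^TWx}+x^TDx .
\]
Nguyen, Sheu and Xia \cite{NSX} reduced (P) to the univariate problem
\[
({\rm P}_1)\quad \max_{\mu\in[\underline\mu,\bar\mu]}\ q(\mu)=\mu+\max\left\{x^TDx:\ \|x\|=1,\ x^T(B-\mu W)x\ge0\right\},
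\]
where $\underline\mu$ and $\bar\mu$ are the extreme eigenvalues of the pencil $(B,W)$. Each value of $q$ is the value of a semidefinite program (SDP).

The heuristic of \cite{NSX} brackets the local maximizers of $q$ on a coarse mesh and refines them one by one. Wang, Wang and Xia \cite{WWX} pointed out that nothing guarantees the quasi-concavity of $q$, and replaced the mesh by a branch-and-bound method with saw-tooth upper bounds. A faster global method was later given in \cite{WX}. These methods certify a solution without counting the peaks that made them necessary. This leaves a basic question: \emph{how many local maximizers can $q$ have?}

A single Rayleigh quotient has no local non-global maximizer, and the trust-region subproblem has at most one local non-global minimizer \cite{Ma}. For (SRQ), the results we know of are small multimodal examples and numerical experiments \cite{FV,LPSB,NSX,Z13}. A polynomial upper bound is to be expected from the theory of systems of few quadrics \cite{Ba} and from algebraic degree computations \cite{NR}. Such bounds do not tell how many of the critical points can be real, or can be maximizers. The closest lower bound that we know is due to Degtyarev, Itenberg and Kharlamov \cite{DIK}, who showed that an intersection of three real quadrics in $n$ variables can have order $n^2$ connected components.

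In this paper, we determine the order of growth. Let $Q(n)$ be the largest number of strict local maximizers of (P$_1$) over all data of order $n$. Let $M_k(n)$ be the largest number of strict local maximizers, on the unit sphere, of a sum of $k$ generalized Rayleigh quotients with positive definite denominators. Here and below, $x$ and $-x$ count as one point. We prove that, for $n\ge2$,
\begin{equation}\label{main2}
\left\lfloor\frac n9\right\rfloor\left\lfloor\frac n6\right\rfloor^2\le Q(n)\le M_2(n)\le\frac{n^3-n}{3}+1,
\end{equation}
and that, for every $k\ge2$,
\begin{equation}\label{maink}
\left\lfloor\frac{n}{4k^3}\right\rfloor^{2k-1}\le M_k(n)\le\sum_{j=0}^{2k-2}2^j\binom{2k-2}{j}\binom{n}{j+1}.
\end{equation}
Thus $Q(n)=\Theta(n^3)$, and $M_k(n)=\Theta(n^{2k-1})$ for fixed $k\ge2$.

The upper bounds use standard tools, and the lower bounds are our main contribution. Since (P) has only $O(n^2)$ parameters, one cannot spend a parameter on each peak. We first build an eigenvalue function $\chi$ with order $n^2$ peaks in $(0,1)$. We then force the optimal dual multiplier to follow a staircase. As a result, a rescaling of $q$ is close, up to a constant on each of order $n$ unit intervals, to the composition of $\chi$ with the saw-tooth function $\tau-\lfloor\tau\rfloor$. Each further copy of $\chi$ costs only two dimensions. Multiplying oscillations by a saw-tooth map is a familiar device for neural networks \cite{Te}. The point here is that the multiplier of a single quadratic constraint can produce such a map.

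Section 2 collects the tools. Section 3 proves the upper bounds. The function $\chi$ is built in Section 4. Section 5 contains the saw-tooth construction, the lower bounds, and a consequence for optimality conditions. Section 6 concludes the paper.

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $e$ for the vector of ones, and $\diag(\cdot)$ for a block diagonal matrix. Inequalities between vectors are componentwise. For symmetric matrices, $\lmax(A)$ is the largest eigenvalue, $A\succ0$ ($A\succeq0$) means positive (semi)definiteness, and $A\bullet X={\rm trace}(AX)$. Transposition never includes complex conjugation.

\section{Preliminaries}
In this section, we extend $q$ to any number of quotients and relate its peaks to those of $f$. We then record a duality formula and a limit formula for Schur complements. A reader interested only in (SRQ) may take $d=1$ throughout.

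Let $k=d+1$. After normalizing the last denominator, a sum of $k$ quotients takes the form
\[
f(x)=\sum_{i=1}^d\rho_i(x)+x^TDx,\qquad \rho_i(x)=\frac{x^TB_ix}{x^TW_ix},\qquad \|x\|=1,
\]
with $W_i\succ0$. We regard $f$ as a function on $\mathbb{RP}^{n-1}$. Put $\rho=(\rho_1,\dots,\rho_d)$ and, for $\mu\in\R^d$,
\[
q(\mu)=e^T\mu+g(\mu),\qquad g(\mu)=\max\{x^TDx:\ \|x\|=1,\ \rho(x)\ge\mu\},
\]
where $\max\emptyset=-\infty$. By compactness of the sphere, $q$ is upper semicontinuous. Clearly
\begin{equation}\label{fq}
f(x)\le q(\rho(x)).
\end{equation}

A product $Z$ of nondegenerate compact intervals is called a \emph{hill} of an upper semicontinuous function $\phi$ if $\max_Z\phi>\max_{\partial Z}\phi$. We say that $\phi$ \emph{has $p$ hills} if it has $p$ hills with pairwise disjoint interiors. A hill remains a hill under any perturbation of $\phi$ that is small enough uniformly on $Z$.

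\begin{lem}\label{lem:hill}
Let $\mu^*$ maximize $q$ over one of its hills, and let $x^*$ attain $g(\mu^*)$. Then $\rho(x^*)=\mu^*$, $f(x^*)=q(\mu^*)$, and $x^*$ is a local maximizer of $f$.
\end{lem}
\begin{proof}
The point $\mu^*$ is interior to the hill. If $\rho_i(x^*)>\mu_i^*$ for some $i$, a small increase of $\mu_i^*$ keeps $x^*$ feasible and increases $q$, which is impossible. This gives both equalities. For $x$ near $x^*$, the point $\rho(x)$ lies in the hill, so (\ref{fq}) yields $f(x)\le q(\mu^*)=f(x^*)$. \qed
\end{proof}

\begin{lem}\label{lem:morse}
Fix the $B_i$ and $W_i$. For almost every $D$, the function $f$ is a Morse function and has a unique global maximizer. If $q$ has $p$ hills, then an arbitrarily small change of $D$ gives an instance with these two properties in which $q$ has at least $p$ strict local maximizers and $f$ has at least $p$ nondegenerate local maximizers.
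\end{lem}
\begin{proof}
The map $x\mapsto xx^T$ embeds $\mathbb{RP}^{n-1}$ in the space of symmetric matrices, and $x^TDx=D\bullet xx^T$. A smooth function on a submanifold of a Euclidean space becomes a Morse function after adding almost any linear function \cite[Ch.~1, \S7]{GP}. Moreover, $\max f$ is convex in $D$, and hence differentiable almost everywhere. Every global maximizer $x$ gives the subgradient $xx^T$, so the maximizer is unique at a point of differentiability.

Adding $D'$ to $D$ leaves the set $\{q=-\infty\}$ unchanged and moves the finite values of $q$ by at most $\|D'\|$. So we may make $D$ generic and keep the $p$ hills. Now $f$ has finitely many local maximizers. By Lemma \ref{lem:hill}, $q$ has only finitely many maximizers over each hill. They are therefore strict local maximizers. Distinct hills give distinct local maximizers of $f$, since the values of $\rho$ differ. \qed
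\end{proof}

For $d=1$ and $n=n_0$, the next lemma is the strong duality used in \cite{NSX,WWX}. For larger $d$ we remove the duality gap by repeating the data. Given a matrix $A$ of order $n_0$ and an integer $n\ge dn_0$, let
\[
\widehat A=\diag(A,\dots,A,A_{11},\dots,A_{11})
\]
be the matrix of order $n$ with $d$ copies of $A$. The map $A\mapsto\widehat A$ is linear, sends $I$ to $I$, and preserves the extreme eigenvalues of symmetric matrices.

\begin{lem}\label{lem:dual}
For the instance with data $\widehat B_i,\widehat W_i,\widehat D$ and every $\mu\in\R^d$,
\begin{align}
g(\mu)&=\max\{D\bullet X:\ X\succeq0,\ I\bullet X=1,\ (B_i-\mu_iW_i)\bullet X\ge0\ \ \forall i\}\label{sdp}\\
&=\inf_{\eta\ge0}\ \lmax\Big(D+\sum_{i=1}^d\eta_i(B_i-\mu_iW_i)\Big).\label{dual}
\end{align}
\end{lem}
\begin{proof}
The two right-hand sides agree by the minimax theorem, since the set $\{X\succeq0:I\bullet X=1\}$ is compact and convex. By weak duality, they are at least $g(\mu)$. Suppose that the SDP is feasible. It has $d+1$ linear constraints, so it has an optimal solution whose rank $r$ satisfies $r(r+1)/2\le d+1$ \cite{Pa}. Hence $r\le d$, and this solution can be written as $\sum_{j=1}^dx_jx_j^T$. Stacking $x_1,\dots,x_d$ and appending zeros gives a feasible vector for $g(\mu)$ with the same objective value. \qed
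\end{proof}

\begin{lem}\label{lem:schur}
Let $A(y)$, $T(y)$ and $\Delta(y)$ be continuous matrix functions on a Euclidean space, with $A(y)$ symmetric and $\Delta(y)\succ0$. As $\delta\to0$,
\[
\delta^{-2}\lmax\begin{pmatrix}\delta^2A&\delta T^T\\ \delta T&-\Delta\end{pmatrix}\longrightarrow\lmax(A+T^T\Delta^{-1}T)
\]
uniformly on compact sets.
\end{lem}
\begin{proof}
Let $y$ range over a compact set. The function
\[
\lambda(y,u)=\lmax\big(A+T^T(\Delta+uI)^{-1}T\big)
\]
is uniformly continuous for small $|u|$. If $\Delta+\delta^2tI\succ0$, then by the Schur complement criterion the left-hand side in the lemma is at most $t$ exactly when $\lambda(y,\delta^2t)\le t$. Fix $\varepsilon>0$. For all small $\delta$, uniformly in $y$, this inequality holds at $t=\lambda(y,0)+\varepsilon$ and fails at $t=\lambda(y,0)-\varepsilon$. \qed
\end{proof}

\section{Upper bounds}
In this section, we bound the number of local maximizers by counting critical points. We also show that diagonal data fall far short of this bound.

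\begin{thm}\label{thm:upper}
For $n\ge2$, the upper bound in (\ref{maink}) holds, and
\[
Q(n)\le M_2(n)\le\frac{n^3-n}{3}+1.
\]
\end{thm}
\begin{proof}
When $d=1$, we have $q(\mu)=\mu+\lmax(D)$ for $\mu\le\underline\mu$ and $q(\mu)=-\infty$ for $\mu>\bar\mu$. So every strict local maximizer of (P$_1$), even an end-point, is the center of arbitrarily short hills. Lemma \ref{lem:morse} now gives $Q(n)\le M_2(n)$.

Given finitely many strict local maximizers of $f$, choose small disjoint balls around them. After a sufficiently small change of $D$, each ball still has a local maximizer in its interior. So we may assume that $f$ is a Morse function.

Put $B_k=D$ and $W_k=I$. Consider the following equations in $x\in\mathbb{CP}^{n-1}$ and $(\eta,\alpha)\in\mathbb{CP}^{2k-1}$:
\begin{gather}
\sum_{i=1}^k(\eta_iB_i-\alpha_iW_i)x=0,\label{crit1}\\
x^T(\eta_iB_i-\alpha_iW_i)x=0,\qquad \eta_i\,x^TW_ix=\eta_k\,x^TW_kx\qquad(1\le i<k).\label{crit2}
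\end{gather}
Multiplying (\ref{crit1}) by $x^T$ shows that (\ref{crit2}) also holds for $i=k$. On the open set where all $x^TW_ix$ are nonzero, the equations therefore say that, up to a common nonzero factor,
\[
\eta_i=\frac1{x^TW_ix},\qquad \alpha_i=\frac{x^TB_ix}{(x^TW_ix)^2},
\]
and that $x$ is a critical point of $\sum_{i=1}^k x^TB_ix/x^TW_ix$. A nondegenerate real critical point is isolated among the complex critical points. Hence each critical point of $f$ gives an isolated solution of (\ref{crit1})--(\ref{crit2}).

There are $n$ equations of bidegree $(1,1)$ and $2k-2$ of bidegree $(2,1)$. By the multihomogeneous B\'ezout theorem \cite{MS}, the number of isolated solutions is at most the coefficient of $X^{n-1}Y^{2k-1}$ in $(X+Y)^n(2X+Y)^{2k-2}$, whether or not there are other solutions. This coefficient is the sum in (\ref{maink}).

For $k=2$, the sum equals $n+4\binom n2+4\binom n3=(2n^3+n)/3$. Let $m_j$ be the number of critical points of index $j$. The mod $2$ Betti numbers of $\mathbb{RP}^{n-1}$ in degrees $0,\dots,n-1$ are all equal to one. So the Morse inequalities \cite[\S5]{Mi} give $m_j\ge1$ and $m_{n-2}\ge m_{n-1}$. It follows that
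\[
2m_{n-1}+n-2\le\frac{2n^3+n}{3},
\]
which is the last assertion. \qed
\end{proof}

Three of the five explicit test problems in \cite{WWX} are diagonal. In that case the count is at most linear.

\begin{thm}\label{thm:diag}
If $B$, $W$ and $D$ are diagonal, then {\rm(P$_1$)} has at most $4n$ strict local maximizers.
\end{thm}
\begin{proof}
The map $x\mapsto y=(x^TBx,x^TWx,x^TDx)$ sends the sphere onto a polytope in $\R^3$ with at most $n$ vertices and at most $3n$ edges. Let $\mu^*$ be a strict local maximizer. By Lemma \ref{lem:hill}, $q(\mu^*)$ is the maximum of $\mu^*+y_3$ over the slice $y_1=\mu^*y_2$. It is attained at a vertex $y^*$ of the slice.

Either $y^*$ is a vertex of the polytope, or it is interior to an edge that crosses the slice. In the second case, $y_1/y_2$ is strictly monotone along the edge. By (\ref{fq}), $y^*$ is then a strict local maximizer of $y_1/y_2+y_3$ on the edge. This function is convex or concave along the edge, so each edge contains at most one such interior point. Since $y^*$ determines $\mu^*$, the bound follows. \qed
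\end{proof}

\section{An oscillating eigenvalue function}
In this section, we construct the pattern that will be repeated in Section 5. We begin with a symmetric rational matrix whose pivots are prescribed. The proof adapts to indefinite pencils the bordering argument behind the converse of Cauchy's interlacing theorem \cite{FP}. The useful feature of non-real eigenvalues is that they impose no interlacing conditions.

\begin{lem}\label{lem:pivot}
Let $c_0,\dots,c_m$ be monic real polynomials of degree $2N$, each with $2N$ distinct non-real roots. Let $\zeta_1,\dots,\zeta_N$ be the roots of $c_0$ in the upper half-plane. Let $\sigma_1,\dots,\sigma_m$ be distinct real numbers, and put
\[
\pi_i(t)=(\sigma_i-t)\frac{c_i(t)}{c_{i-1}(t)},\qquad i=1,\dots,m.
\]
Then there are a real symmetric matrix $P$ of order $m$ and affine maps $v_l:\R\to\R^m$ such that, for every $i$, the $i$-th leading principal minor of
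\begin{equation}\label{R}
R(t)=P-tI+\sum_{l=1}^N\frac{v_l(t)v_l(t)^T}{(t-\zeta_l)(t-\bar\zeta_l)}
\end{equation}
is $\pi_1(t)\cdots\pi_i(t)$.
\end{lem}
\begin{proof}
Consider a real symmetric pencil $K(t)=E-tF$ such that $F$ is nonsingular and $\det K$ has simple roots. Choose a null vector $u_\zeta$ of $K(\zeta)$ for each root $\zeta$, with $u_{\bar\zeta}=\bar u_\zeta$. These vectors form a basis, and $u_\zeta^TFu_{\zeta'}=0$ for $\zeta\ne\zeta'$. Hence $\gamma_\zeta=u_\zeta^TFu_\zeta$ is nonzero and
\begin{equation}\label{res}
-K(t)^{-1}=\sum_\zeta\frac{u_\zeta u_\zeta^T}{\gamma_\zeta(t-\zeta)}.
\end{equation}

We construct such pencils $K_0,\dots,K_m$, where $K_i$ has order $2N+i$ and
\begin{equation}\label{det}
\det K_i(t)=(-1)^Nc_i(t)\prod_{j=1}^i(\sigma_j-t).
\end{equation}
Let $K_0$ be the direct sum of the blocks
\[
\begin{pmatrix}{\rm Re}\,\zeta_l-t&{\rm Im}\,\zeta_l\\ {\rm Im}\,\zeta_l&t-{\rm Re}\,\zeta_l\end{pmatrix},\qquad l=1,\dots,N.
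\]
Suppose that $K_{i-1}$ has been constructed, and let $u_\zeta,\gamma_\zeta$ refer to it. Expand in partial fractions:
\[
\pi_i(t)=\alpha-t+\sum_{c_{i-1}(\zeta)=0}\frac{\phi_\zeta}{t-\zeta},\qquad \alpha\in\R,\quad \phi_{\bar\zeta}=\bar\phi_\zeta.
\]
Define a vector $h$ by prescribing its products with the basis vectors. At the real roots put $h^Tu_\zeta=0$. At the non-real roots let $h^Tu_\zeta$ be a square root of $\gamma_\zeta\phi_\zeta$, with conjugate choices at conjugate roots. The vector $\bar h$ satisfies the same equations, so $h$ is real. By (\ref{res}), $\alpha-t-h^TK_{i-1}(t)^{-1}h=\pi_i(t)$. Therefore
\[
K_i(t)=\begin{pmatrix}K_{i-1}(t)&h\\ h^T&\alpha-t\end{pmatrix}
\]
satisfies (\ref{det}). Its leading coefficient is nonsingular and its determinant has simple roots, so the induction continues.

The last pencil has the form
\[
K_m(t)=\begin{pmatrix}K_0(t)&H^T\\ H&P_0-tI\end{pmatrix}
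\]
with constant $H$ and $P_0$. Let $R(t)=P_0-tI-HK_0(t)^{-1}H^T$. Its $i$-th leading principal minor is $\det K_i/\det K_0=\pi_1\cdots\pi_i$. By (\ref{res}), there are $z_l\in\mathbb{C}^m$ such that
\[
R(t)=P_0-tI+\sum_{l=1}^N\left(\frac{z_lz_l^T}{t-\zeta_l}+\frac{\bar z_l\bar z_l^T}{t-\bar\zeta_l}\right).
\]
Since $\zeta_l$ is not real, there is an affine map $v_l$ with real coefficients and $v_l(\zeta_l)=(\zeta_l-\bar\zeta_l)^{1/2}z_l$. The $l$-th summand in (\ref{R}) then has the same principal parts as the $l$-th summand above, and both are bounded at infinity. They differ by a constant real symmetric matrix, which we absorb into $P$. \qed
\end{proof}

A graded scaling now makes the largest eigenvalue follow the pivots one after another.

\begin{thm}\label{thm:tooth}
For all integers $d,m,N\ge1$, there is a symmetric matrix $\Lambda(s)$ of order $m+dN$, defined for $s\in\R^d$, such that
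\begin{enumerate}
\item[{\rm(i)}] $\Lambda(s)+\diag(0_m,s_1^2I_N,\dots,s_d^2I_N)$ is affine in $s$;
\item[{\rm(ii)}] $\chi(s)=\lmax(\Lambda(s))$ has $mN^d$ hills contained in $(0,1)^d$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: one variable.} Choose $0=\sigma_0<\sigma_1<\dots<\sigma_m<a_*<1$ and points
\[
\sigma_{i-1}<a_{i1}<p_{i1}<a_{i2}<p_{i2}<\dots<a_{iN}<p_{iN}<\sigma_i,\qquad i=1,\dots,m.
\]
Put $a_{0l}=-l$, and define
\[
c_i(t)=\prod_{l=1}^N\big((t-a_{il})^2+\theta\big),\qquad i=0,\dots,m.
\]
As $\theta\downarrow0$, each $\pi_i(a_{il})$ tends to zero and each $\pi_i(p_{il})$ tends to a positive number. Fix $\theta>0$ such that
\begin{equation}\label{alt}
\pi_i(a_{il})<\pi_i(p_{il'})\qquad\text{for all } i\ge1 \text{ and all } l,l'.
\end{equation}
Take $R$ from Lemma \ref{lem:pivot}, and set
\[
S=\diag(\varepsilon,\varepsilon^2,\dots,\varepsilon^m),\qquad \psi(t)=\lmax(SR(t)S).
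\]

Fix $t\notin\{\sigma_1,\dots,\sigma_m\}$. Then $R(t)=X\diag(\pi_1(t),\dots,\pi_m(t))X^T$ with $X$ unit lower triangular. Hence
\[
SR(t)S=Y\diag\big(\varepsilon^2\pi_1(t),\dots,\varepsilon^{2m}\pi_m(t)\big)Y^T,
\]
where $Y=SXS^{-1}\to I$ as $\varepsilon\downarrow0$. By Ostrowski's theorem \cite[Theorem 4.5.9]{HJ}, congruence by $Y$ multiplies each ordered eigenvalue by a number between the extreme eigenvalues of $YY^T$. If $\sigma_{i-1}<t<\sigma_i$, then $\pi_j(t)$ is negative for $j<i$ and positive for $j\ge i$. Consequently
\begin{equation}\label{scale}
\psi(t)=(1+o(1))\,\varepsilon^{2i}\pi_i(t)\qquad(\varepsilon\downarrow0).
\end{equation}
Also $\psi(a_*)<0$, since all pivots are negative at $a_*$.

Consider the finite list $a_{11}<p_{11}<\dots<a_{mN}<p_{mN}<a_*$. By (\ref{alt}) and (\ref{scale}), we can fix $\varepsilon$ so that $\psi$ is larger at each $p_{il}$ than at both of its neighbors in the list. Thus $\psi$ has $mN$ hills $Z_1,\dots,Z_{mN}$ in $(0,1)$. If $d=1$, put $\Psi=\psi$ and go to Step 3.

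\emph{Step 2: the other variables.} For each $\nu$, choose a maximizer $t_\nu$ of $\psi$ on $Z_\nu$ and a unit eigenvector $y_\nu$ for the largest eigenvalue of $SR(t_\nu)S$. Choose $w\in\R^m$ orthogonal to none of the $y_\nu$. The function
\[
\varphi_\nu(\xi)=\max_{t\in Z_\nu}\lmax\big(SR(t)S+\xi ww^T\big)
\]
is convex and satisfies $\varphi_\nu(\xi)\ge\varphi_\nu(0)+\xi(w^Ty_\nu)^2$. So it is strictly increasing on $[0,\infty)$.

For a small fixed $\vartheta>0$, the function
\[
\omega(t)=\sum_{l=1}^N\frac{\vartheta^2}{\big(t-\frac l{N+1}\big)^2+\vartheta^2}
\]
has the $N$ hills $\big[\frac{l-1/2}{N+1},\frac{l+1/2}{N+1}\big]$. For $\varepsilon'>0$, put
\[
\xi(s)=\varepsilon'\sum_{i=2}^d\omega(s_i),\qquad \Psi(s)=\lmax\big(SR(s_1)S+\xi(s)ww^T\big).
\]
Let $Z$ be the product of some $Z_\nu$ with $d-1$ of these intervals, and let $\xi^*=\max_Z\xi$. Then $\max_Z\Psi=\varphi_\nu(\xi^*)$. Take $s\in\partial Z$. If $s_i$ is an end-point for some $i\ge2$, then $\xi(s)<\xi^*$ and
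\[
\Psi(s)\le\varphi_\nu(\xi(s))<\varphi_\nu(\xi^*).
\]
If $s_1$ is an end-point and $\varepsilon'$ is small enough, then
\[
\Psi(s)\le\psi(s_1)+\xi^*\|w\|^2<\varphi_\nu(0)<\varphi_\nu(\xi^*).
\]
So for small $\varepsilon'$, all $mN^d$ such products are hills of $\Psi$.

\emph{Step 3: removing the denominators.} By (\ref{R}) and the definition of $\omega$,
\[
\Psi(s)=\lmax\big(A(s)+T(s)^T\Delta(s)^{-1}T(s)\big),
\]
where $A$ and $T$ are affine and $\Delta$ is diagonal of order $dN$. The $i$-th group of $N$ diagonal entries of $\Delta$ consists of positive monic quadratics in $s_i$. The matrix
\[
\Lambda(s)=\begin{pmatrix}\delta^2A(s)&\delta T(s)^T\\ \delta T(s)&-\Delta(s)\end{pmatrix}
\]
satisfies (i). By Lemma \ref{lem:schur}, it satisfies (ii) for small $\delta>0$. \qed
\end{proof}

\section{A saw-tooth construction}
In this section, we first repeat the hills of $\chi$ by means of a convex minimization. We then identify that minimization with the dual problem (\ref{dual}).

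Fix $\Lambda$ and $\chi$ as in Theorem \ref{thm:tooth}. The matrix $\Lambda(s)+\|s\|^2I$ is an affine matrix plus a diagonal matrix with convex entries. Hence
\begin{equation}\label{cvx}
\chi(s)+\|s\|^2\quad\text{is convex.}
\end{equation}
Let $b$ be a Lipschitz constant of $\chi$ on $[0,1]^d$, and let $J\ge1$ be an integer. For $L\ge4$, put $\kappa=L^2/(L^2+1)$ and define, for $\tau,r\in\R^d$,
\begin{equation}\label{GL}
G_L(\tau,r)=\|r\|^2+b\,e^Tr+\max\Big\{\kappa\chi(\tau-r),\ \max_{i,j}\,2L(\tau_i-j)(j-r_i)\Big\}.
\end{equation}
Here $1\le i\le d$ and $0\le j\le J-1$. When we minimize over $r$, the products penalize $r_i<\lfloor\tau_i\rfloor$, while the linear term pushes $r_i$ down. Thus $r_i$ is driven to $\lfloor\tau_i\rfloor$, and the argument of $\chi$ becomes a saw-tooth. The next lemma gives the precise statement that we need.

\begin{lem}\label{lem:saw}
For every $z\in\{0,\dots,J-1\}^d$,
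\[
\lim_{L\to\infty}\ \min_{r\in\R^d}G_L(z+s,r)=\|z\|^2+b\,e^Tz+\chi(s)
\]
uniformly for $s$ in compact subsets of $(0,1)^d$.
\end{lem}
\begin{proof}
Let $s\in[\alpha,1-\alpha]^d$ with $\alpha>0$. Put $\tau=z+s$, $\varepsilon=L^{-1/2}\le1/2$, and
\[
\phi(r)=\|r\|^2+b\,e^Tr+\kappa\chi(\tau-r)\le G_L(\tau,r).
\]
Both $\phi(z)$ and $\phi(z+\varepsilon e)$ tend uniformly to the asserted limit.

At $r=z+\varepsilon e$, the factors $\tau_i-j$ and $j-r_i$ have opposite signs for every integer $j$. Their absolute values are at least $\alpha$ and $\varepsilon$, respectively. So the inner maximum in (\ref{GL}) is at most $-2\alpha\sqrt L$, and $G_L(\tau,r)=\phi(r)$ for large $L$. This proves the upper estimate.

For the lower estimate, suppose first that $r_i<z_i-\varepsilon$ for some $i$. The term with $j=z_i$ gives
\[
G_L(\tau,r)\ge-db^2/4+2\alpha\sqrt L,
\]
which tends to infinity. Suppose now that $r\ge z-\varepsilon e$. By (\ref{cvx}) and $\kappa\le1$, the function $\phi$ is convex. By the choice of $b$, its one-sided partial derivatives at $z$ lie in $[0,2J+2b]$. The same is then true of the components of any subgradient at $z$. Therefore
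\[
G_L(\tau,r)\ge\phi(r)\ge\phi(z)-2d(J+b)\varepsilon,
\]
and the lemma follows. \qed
\end{proof}

\begin{thm}\label{thm:lower}
Let $d,m,N,J\ge1$ be integers, and let
\[
n_0=(2d+1)m+2d^2(N+J),\qquad n\ge dn_0 .
\]
There is a sum of $d+1$ quotients in $n$ variables for which $q$ has at least $m(NJ)^d$ strict local maximizers, $f$ has at least $m(NJ)^d$ nondegenerate local maximizers, and the global maximizer of $f$ is unique. The matrices $W_i$ can be taken arbitrarily close to $I$.
\end{thm}
\begin{proof}
\emph{Step 1: the function to be approximated.} Consider the boxes $z+Z$, where $z\in\{0,\dots,J-1\}^d$ and $Z$ is one of the $mN^d$ hills of $\chi$. There are $m(NJ)^d$ of them, with disjoint interiors. Let $\Omega$ be their union. By Lemma \ref{lem:saw}, we can fix $L$ so that all of them are hills of $\tau\mapsto\min_rG_L(\tau,r)$.

By (\ref{GL}), $G_L(\tau,r)\to\infty$ as $\|r\|\to\infty$, uniformly for $\tau\in\Omega$. Fix $r_0>0$ such that
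\begin{equation}\label{conf}
G_L(\tau,r)>G_L(\tau,0)\qquad\text{for }\tau\in\Omega,\ \|r\|=r_0,
\end{equation}
and put $\Omega'=\Omega\times\{r:\|r\|\le r_0\}$.

Suppose that $G(\tau,r)$ is continuous, convex in $r$, and sufficiently close to $G_L/L^2$ uniformly on $\Omega'$. Then $G$ also satisfies (\ref{conf}). By convexity, for $\tau\in\Omega$ its minimum over $r\in\R^d$ is attained in $\|r\|<r_0$. So all our boxes are hills of $\tau\mapsto\min_rG(\tau,r)$. We shall find such a $G$ for which this minimum is a dilation of $q$.

\emph{Step 2: an affine pencil.} We have $L^2\|\tau\|^2+G_L(\tau,r)=\lmax(\Gamma(\tau,r))$, where
\begin{align*}
\Gamma(\tau,r)={}&\big(L^2\|\tau\|^2+\|r\|^2+b\,e^Tr\big)I\\
&+\diag\Big(\kappa\Lambda(\tau-r),\ \big(2L(\tau_i-j)(j-r_i)\big)_{i,j}\Big)
\end{align*}
has order $m+d(N+J)$. Its off-diagonal entries are affine in $(\tau,r)$. The quadratic part of each of the first $m$ diagonal entries is a sum of $2d$ squares of linear forms. For each of the other diagonal entries, $2d-1$ squares suffice, because
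\begin{align*}
L^2\tau_i^2+r_i^2-\kappa(\tau_i-r_i)^2&=\frac{(L^2\tau_i+r_i)^2}{L^2+1},\\
L^2\tau_i^2+r_i^2-2L\tau_ir_i&=(L\tau_i-r_i)^2.
\end{align*}
Hence $\Gamma/L^2$ is an affine matrix plus $T^TT$, where $T$ is linear in $(\tau,r)$ and has one row, with a single nonzero entry, for each square. The order of $\Gamma$ and the number of rows of $T$ add up to $n_0$.

Apply Lemma \ref{lem:schur} with $\Delta=I$. It gives a symmetric pencil
\[
A(\tau,r)=A_0+\sum_{i=1}^d(\tau_iA_i+r_iC_i)
\]
of order $n_0$ such that $\lmax(A(\tau,r))-\|\tau\|^2$ is as close as we wish to $G_L/L^2$ on $\Omega'$. Fix a pencil for which the error is less than half of that allowed in Step 1.

\emph{Step 3: the quotients.} For small $\beta>0$, define
\[
W_i=I+\beta C_i-\beta^2A_i,\qquad B_i=\beta^{-3}C_i,\qquad D=A_0-\sum_{i=1}^dB_i .
\]
Then $W_i\to I$ as $\beta\to0$, and in particular $W_i\succ0$ for small $\beta$. Substitute
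\[
\mu_i=\beta^{-2}\tau_i,\qquad \eta_i=1+\beta^2\tau_i+\beta^3r_i .
\]
Since $(\eta_i-1)B_i=(\tau_i/\beta+r_i)C_i$ and $\mu_i(I-W_i)=\tau_iA_i-\tau_iC_i/\beta$, we obtain
\begin{align*}
&(e^T\mu)I+D+\sum_{i}\eta_i(B_i-\mu_iW_i)\\
&\qquad=A_0+\sum_i\big[(\eta_i-1)B_i+\mu_i(I-W_i)-(\eta_i-1)\mu_iW_i\big]\\
&\qquad=A(\tau,r)-\sum_i\tau_i(\tau_i+\beta r_i)W_i .
\end{align*}
Let $G(\tau,r)$ be the largest eigenvalue of this matrix. The matrix is affine in $r$, so $G$ is convex in $r$. As $\beta\to0$, $G$ tends to $\lmax(A(\tau,r))-\|\tau\|^2$ uniformly on $\Omega'$. Fix $\beta$ so small that Step 1 applies to $G$ and that $\eta>0$ on $\Omega'$.

For $\tau\in\Omega$, the unconstrained minimum over $r$ is then attained at a point with $\eta>0$. By Lemma \ref{lem:dual}, the instance $\widehat B_i,\widehat W_i,\widehat D$ of order $n$ satisfies
\[
q(\beta^{-2}\tau)=\min_{r\in\R^d}G(\tau,r),\qquad \tau\in\Omega .
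\]
Thus $q$ has $m(NJ)^d$ hills, and Lemma \ref{lem:morse} completes the proof. \qed
\end{proof}

\begin{cor}\label{cor:main}
The estimates (\ref{main2}) and (\ref{maink}) hold. In particular, $Q(n)=\Theta(n^3)$, and $M_k(n)=\Theta(n^{2k-1})$ for every fixed $k\ge2$.
\end{cor}
\begin{proof}
The upper bounds are in Theorem \ref{thm:upper}. For the lower bounds, we may assume that the floors are positive. If $d=1$, then $n_0=3m+2N+2J$, and we take $m=\lfloor n/9\rfloor$ and $N=J=\lfloor n/6\rfloor$. In general we take $m=N=J=\lfloor n/(4k^3)\rfloor$, which is allowed since $d(4d^2+2d+1)\le4k^3$. \qed
\end{proof}

Two devices are known for discarding local non-global maximizers of (P). Zhang \cite[Theorem 3.5]{Z13} proved that a global maximizer $x$ is an eigenvector for the largest eigenvalue of
\[
E(x)=B-\frac{x^TBx}{x^TWx}\,W+(x^TWx)D .
\]
This condition underlies the restarting strategy of \cite{Z13} and the self-consistent-field iteration of \cite{Z14}. Lu et al.\ \cite{LPSB} observed that some local solutions disappear when the problem is posed over a convex joint numerical range. For (P), this means maximizing $F(y)=y_1/y_2+y_3$ over
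\[
\mathcal C=\{(B\bullet X,\ W\bullet X,\ D\bullet X):\ X\succeq0,\ I\bullet X=1\}.
\]
Neither device lowers the worst-case order.

\begin{cor}
For every $n\ge9$, there is an instance of {\rm(P)} with at least $\lfloor n/9\rfloor\lfloor n/6\rfloor^2-1$ local non-global maximizers that satisfy Zhang's condition and correspond to distinct local maximizers of $F$ over $\mathcal C$.
\end{cor}
\begin{proof}
Take the instance used for (\ref{main2}). Let $\mu^*$ be a strict local maximizer of $q$, let $x^*$ be as in Lemma \ref{lem:hill}, and let $y^*\in\mathcal C$ be the image of $x^*x^{*T}$. Distinct $\mu^*$ give distinct $y^*$, and at most one of the $x^*$ is a global maximizer.

Formula (\ref{sdp}), with $d=1$ and $n_0=n$, gives $F(y)\le q(y_1/y_2)$ on $\mathcal C$, with equality at $y^*$. So $y^*$ is a local maximizer over $\mathcal C$. Since $\mathcal C$ is convex, $\nabla F(y^*)^T(y-y^*)\le0$ for all $y\in\mathcal C$. Take for $y$ the image of $xx^T$ and multiply by $y_2^*$. This gives
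\[
x^TE(x^*)x\le x^{*T}E(x^*)x^*
\]
for every unit vector $x$, which is Zhang's condition. \qed
\end{proof}

\begin{rem}
If $W=I$, then (\ref{dual}) expresses $q$ as an infimum of affine functions, so $q$ is concave. By Theorem \ref{thm:lower}, cubic growth already occurs with the condition number of $W$ arbitrarily close to one. Requiring $B,D\succ0$ does not help either, since adding a multiple of $W$ to $B$, or of $I$ to $D$, only translates the graph of $q$. Finally, the local maximizers of $f$ in Theorem \ref{thm:lower} are nondegenerate, so they persist on an open set of data.
\end{rem}

\section{Conclusions}
We have shown that the univariate reformulation of (SRQ) can have order $n^3$ strict local maximizers and no more, and that the corresponding order for a sum of $k$ quotients is $n^{2k-1}$ for every fixed $k\ge2$. Hence a mesh that brackets every peak of $q$ separately needs order $n^3$ points in the worst case, a behavior that diagonal test problems cannot reveal. Our instances use widely separated scales and have shallow peaks, so they say nothing about typical data or about the cost of reaching a fixed accuracy. The leading constant remains open: (\ref{main2}) places all limit points of $Q(n)/n^3$ between $1/324$ and $1/3$.

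\end{document}
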